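# Tight Deterministic Bounds for Learning Trees from Path and Separator Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A hidden tree on $n$ known vertices can be learned by asking whether one vertex is an ancestor of another (a path query) or whether one vertex lies between two others (a separator query). For bounded degree, randomized learners need only $O(n\log n)$ queries. The deterministic complexity has remained between roughly $n$ and $n^{3/2}$ since the work of Jagadish and Sen in 2013. We determine it up to absolute constants, in both models and for every maximum degree $d\ge3$. It is $\Theta(\sqrt d\,n^{3/2})$ for path queries and $\Theta(n^{4/3}+dn)$ for separator queries. Thus randomization saves a polynomial factor even on binary trees, and the two kinds of query differ polynomially in power for deterministic learners. For fixed degree and height at most $h\ge4\log_2 n$, we also show that the path-query complexity is $\Theta(n\min\{h,\sqrt n\})$.

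## 1 Introduction

In exact learning, a learner must identify a hidden object by asking questions about it [4]. When the object is a hierarchy, the simplest question is whether one item lies above another. Such path queries arise in reconstructing phylogenies [2] and in learning causal networks from interventions [7]. For an unrooted tree, the corresponding question is whether deleting one vertex separates two others.

Both models have a simple randomized strategy. The path between two random vertices is likely to meet a vertex that splits the tree evenly, and the learner can then recurse. A deterministic learner has no obvious substitute for this step, because every vertex it examines may lie in a tiny side branch.

Jagadish and Sen [13] gave a deterministic algorithm with $O(dn^{3/2}\log n)$ separator queries for maximum degree $d$, and proved a lower bound of $\Omega(dn)$. Later work settled the randomized problem for fixed degree, but a gap of about $\sqrt n$ remained for deterministic learners in both models. This paper closes both gaps.

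**Contributions.** (1) We prove that the deterministic path-query complexity is $\Theta(\sqrt d\,n^{3/2})$. (2) We give a deterministic separator-query learner with $O(n^{4/3}+dn)$ queries, improving the exponent $3/2$. (3) We prove a matching lower bound for separator queries. (4) For fixed degree, we show that the $O(nh)$ path-query bound of Afshar and Goodrich [1] is optimal for heights $4\log_2 n\le h\le\sqrt n$.

**Overview.** Section 3 defines the models, and Section 4 gives the two learners. Section 5 shows how to build a bounded-degree tree that respects a large set of negative answers. Section 6 turns this construction into an adversary for each model. Section 7 discusses consequences and scope.

## 2 Related Work and Positioning

**Deterministic learning.** The closest works are [13] and [1]. The latter improves on the former for fixed degree, in particular by learning trees of height $h$ with $O(nh)$ path queries. The worst-case exponent remained $3/2$. Learning a rooted tree is also a case of sorting a partial order, for which $O(n(w+\log n))$ queries suffice at width $w$ [11]. A binary tree can have linear width, so that bound can be quadratic.

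**Randomized learning and lower bounds.** Wang and Honorio [17] gave a randomized learner with $O(dn\log^2n)$ path queries. This was improved to $O(n\log n)$ for fixed degree [2] and to $O(dn\log n)$ in general [16]. Lower bounds of $\Omega(dn)$ and $\Omega(n\log n)$ appear in [13, 17]. Bastide and Groenland [6] proved $\Omega(dn\log n/\log d)$ for path queries, even with randomization. All of these lower bounds are nearly linear for fixed $d$. Path queries on more general directed graphs are studied in [1, 14].

**Techniques.** Recursing on a balanced separator is standard in this literature. Expanders were used in place of random pivots for matching nuts and bolts [3, 15], where derandomization costs only a constant factor. Our sampling lists play the same role. We also use the Boyer–Moore majority algorithm [9] and the pairwise analysis of move-to-front lists [8]. The main new ingredients are the guided walk of Lemma 6 and the completion method of Section 5.

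## 3 Formal Model

Let $V$ be a known set of $n$ vertices, and let $3\le d\le n-1$. The target is a tree $T$ on $V$ with maximum degree at most $d$. Logarithms are base two, and implied constants are absolute unless stated otherwise.

In a rooted tree, $u\preceq v$ means that $u$ is an ancestor of $v$, with $u=v$ allowed. Put $T_u=\{v:u\preceq v\}$. The *branches* of $u$ are the sets $T_w$ for the children $w$ of $u$.

**Definition 1 (Query models).**

- In the *path model*, $T$ is rooted at an unknown vertex. A query $(u,v)$ returns whether $u\preceq v$.
- In the *separator model*, $T$ is unrooted. A query $\operatorname{Sep}(x,y,z)$ returns $1$ if $y$ lies on the path from $x$ to $z$, endpoints included, and $0$ otherwise.

We write $D_{\rm path}(n,d)$ and $D_{\rm sep}(n,d)$ for the least worst-case number of queries made by a deterministic adaptive learner that always outputs $T$.

We use three elementary facts.

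First, separator queries simulate path queries. After choosing any root $r$, we have $u\preceq v$ exactly when $\operatorname{Sep}(r,u,v)=1$. In addition, two vertices $x,z\ne c$ lie in the same component of $T-c$ exactly when $\operatorname{Sep}(x,c,z)=0$.

Second, suppose that a set $X$ contains an ancestor of all its members. A *scan* finds this vertex with fewer than $|X|$ queries: keep one candidate, and replace it whenever the next vertex is its ancestor.

Third, queries inside a connected vertex set are queries about the subtree it induces. A learner can therefore recurse on connected sets.

## 4 Deterministic Learners

Both learners search for a vertex whose removal shrinks every component by a constant factor.

**Definition 2 (Heavy vertices and splitters).** In a rooted tree with $n$ vertices, $u$ is *large* if $|T_u|>n/2$ and *heavy* if $|T_u|\ge3n/4$. For a large vertex $c$, let $\operatorname{gap}(c)$ be the number of its heavy proper descendants. A large vertex with gap zero is a *splitter*.

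The large vertices form a path starting at the root. The heavy vertices form an initial segment of this path, whose last vertex we call $h^*$. If $c$ is a splitter, every component of $T-c$ has fewer than $3n/4$ vertices.

**Lemma 3 (Sampling lists).** For every integer $k\ge1$, there are lists $\Gamma(u)\in V^k$, one for each $u\in V$, with the following property. For every $X\subseteq V$, at most $64n/k$ of the lists have at least $(|X|/n+1/8)k$ entries in $X$.

*Proof.* Choose all entries independently and uniformly. By Hoeffding's inequality, a given list has the stated excess on a given $X$ with probability at most $e^{-k/32}$. A given collection of more than $64n/k$ lists all have it with probability less than $e^{-2n}$. There are at most $4^n$ choices of $X$ and the collection, and $4^ne^{-2n}<1$. ∎

The lists depend only on $n$ and $k$, so a deterministic learner can fix them before asking any query.

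**Lemma 4 (Skipping most heavy vertices).** With $O(nk+n\log n)$ path queries, a deterministic learner can find a large vertex $c$ with $\operatorname{gap}(c)\le256n/k$.

*Proof.* Query each $u$ against its list, and *flag* $u$ if at least $5k/8$ entries lie in $T_u$.

An unflagged heavy vertex has more than $3k/8$ entries in $V\setminus T_{h^*}$. This set has size at most $n/4$, so at most $64n/k$ heavy vertices are unflagged.

Now consider the subtrees rooted at the topmost vertices that are not large. They are disjoint, and each has size at most $n/2$. Repeatedly merge two of these sets whenever their union has size at most $n/2$. At most three sets remain, since four would contain more than $n$ vertices. A flagged vertex that is not large has at least $5k/8$ entries in one of them. Hence there are at most $192n/k$ such vertices.

Insert the flagged vertices one at a time into a sorted chain, using binary search with two queries per comparison. If a comparison reveals an incomparable pair, discard both the new vertex and the chain vertex. Otherwise, transitivity shows that the insertion produces a chain. This takes $O(n\log n)$ queries.

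Large vertices are pairwise comparable, so each discarded pair contains a vertex that is not large. The final chain therefore omits at most $256n/k$ heavy vertices.

Find the deepest large vertex $c$ in the chain by binary search, spending $n$ queries on each subtree size. If there is none, let $c$ be the root, found by a scan. Every heavy vertex in the chain is an ancestor of $c$, which proves the bound on the gap. ∎

**Theorem 5 (Path-query upper bound).** $D_{\rm path}(n,d)=O(\sqrt d\,n^{3/2})$.

*Proof.* The branches of a vertex $c$ can be found with $O(dn)$ queries. First compute $T_c$. Take a vertex of $T_c\setminus\{c\}$ not yet assigned to a branch, and find its topmost ancestor $w$ in that set. Then $w$ is a child of $c$, and we compute $T_w$. Each branch costs $O(n)$ queries.

Apply Lemma 4 with $k=\lceil\sqrt{dn}\rceil$. From the resulting vertex, repeatedly compute the branches and move to the heavy child until there is none. This finds a splitter $c$, its children and its branches with
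$$
O\bigl(nk+n\log n+dn(1+n/k)\bigr)=O(\sqrt d\,n^{3/2})
$$
queries. Another $O(n)$ queries find the parent of $c$, if it has one.

Recurse on the components of $T-c$. In a component with $t\le d$ vertices, query all pairs, at cost $t^2\le\sqrt d\,t^{3/2}$. The subproblems at recursion depth $i$ are disjoint and have at most $(3/4)^in$ vertices each. Their total cost is $O(\sqrt d\,n^{3/2}(3/4)^{i/2})$, and these bounds form a geometric series. ∎

Separator queries make the descent cheaper. For a nonempty set $S\subseteq V$, the *$S$-walk* from a vertex repeatedly moves to the child whose subtree contains more than half of $S$. It halts when there is no such child.

**Lemma 6 (Guided walk).** Let $1\le k\le n$ and $b=\lceil n/k\rceil$. Partition $V$ into at most $b$ *columns* of size at most $k$, and suppose that $\preceq$ is known within each column. If $|S|\le b$, the $S$-walk from any vertex can be followed for $k$ moves, or until it halts, with $O(n)$ separator queries.

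*Proof.* Compute the ancestors of the starting vertex with $n$ queries. Each move adds one known vertex to this set, so we always know the ancestors of the current vertex $a$. Give each column a pointer, initially at its first element. A move has three steps.

1. *Find the branch.* Determine which members of $S$ are proper descendants of $a$. One query tests whether two of them lie in the same branch. The Boyer–Moore algorithm finds a majority class, if one exists, with linearly many equality tests. So $O(b)$ queries either show that the walk halts or produce a vertex $x$ in the branch $\beta$ containing more than half of $S$.

2. *Update the pointers.* A vertex $v$ lies in $\beta$ exactly when $\operatorname{Sep}(x,a,v)=0$. Advance each pointer until it reaches a member of $\beta$ or exhausts its column. Successive branches are nested, so a skipped vertex lies outside all later branches. Thus every column meeting $\beta$ now points into $\beta$.

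3. *Find the child.* In each such column, consider the ancestors of the pointed-to vertex that belong to the column and are not ancestors of $a$. They form a nonempty chain in $\beta$, which is known without further queries. Nominate its topmost vertex. The root of $\beta$ is nominated by its own column, so a scan of the nominees finds it with at most $b$ queries.

A move costs $O(b)$ queries plus one for each pointer advance. There are at most $n$ advances in the whole walk. The total is $O(kb+n)=O(n)$. ∎

**Lemma 7 (Finding a splitter).** For any chosen root, a splitter can be found with $O(n^{4/3})$ separator queries, regardless of the degree.

*Proof.* Put $k=\lceil n^{1/3}\rceil$. Form the columns of Lemma 6 and query all pairs within each, at cost $O(nk)$. Also partition $V$ into at most $k$ nonempty *rows* of size at most $\lceil n/k\rceil$. Obtain a vertex $c$ from Lemma 4.

Process the rows in turn. For a row $S$, follow the $S$-walk from $c$ for up to $k$ moves, and compute the subtree size of its endpoint. If the walk makes $k$ moves and ends at a heavy vertex, replace $c$ by that vertex and repeat with the same row. Otherwise leave $c$ unchanged and go to the next row.

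Each attempt costs $O(n)$ queries. There is one failure per row, and each success lowers the gap by $k$. So there are at most $k+256n/k^2$ attempts.

Since $|T_{h^*}|>n/2$, some row has more than half of its members in $T_{h^*}$. The walk of this row follows the heavy path as far as $h^*$, so it succeeds whenever $\operatorname{gap}(c)\ge k$. After all rows have been processed, we therefore have $\operatorname{gap}(c)<k$.

Finish by descending one vertex at a time. Apply the majority algorithm to all proper descendants of $c$. If it finds a branch of size at least $3n/4$, scan that branch for its root and move there. Otherwise $c$ is a splitter. There are at most $k$ such steps, each costing $O(n)$ queries. The total is $O(nk+n\log n+n^2/k^2)=O(n^{4/3})$. ∎

**Theorem 8 (Separator-query upper bound).** $D_{\rm sep}(n,d)=O(n^{4/3}+dn)$.

*Proof.* Given a connected set $U$, find a splitter $c$ by Lemma 7 and partition $U\setminus\{c\}$ into components. With $c$ as the root, scan each component for the neighbor of $c$. Then recurse on the components. As in Theorem 5, the splitter searches and scans sum geometrically, to $O(n^{4/3})$. It remains to bound the cost of partitioning.

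Keep a list with one representative of each component found so far. Test each new vertex against the representatives in order, and move the matching one to the front. If none matches, put the new vertex at the front.

A vertex of component $i$ is tested against component $j\ne i$ only if the latest earlier vertex from these two components belongs to $j$. If their sizes are $n_i$ and $n_j$, the processing order switches between them at most $2\min\{n_i,n_j\}$ times. Charge these failed tests evenly to the vertices of the smaller component, breaking ties arbitrarily. At most $\min\{d,|U|/n_i\}$ components have size at least $n_i$. Including its successful test, a vertex of component $i$ is therefore charged $O(\min\{d,|U|/n_i\})$.

Follow one vertex through its $O(\log n)$ recursion levels. The ratios $|U|/n_i$ have product at most $n$, so at most four of them exceed $n^{1/4}$. The vertex is charged $O(d+n^{1/4}\log n)$ in total. Summing over vertices gives $O(dn+n^{4/3})$. ∎

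## 5 Completing a Tree Around Negative Answers

The adversary will keep most vertices unplaced and deny every ancestor relation queried among them. The difficulty is that a tree of bounded degree must contain many ancestor relations. This section shows that enough of them remain available.

Fix $\delta=10^{-3}$, take $n$ sufficiently large, and let $m,k$ be integers with
$$
1\le m\le k\le\delta\sqrt{mn}. \tag{1}
$$
The trees we build have maximum degree at most $3m$. Condition (1) implies $m,k\le\delta^2n$, and also
$$
k\,n^{1/(m+1)}\le\delta n\,(m/n)^{\frac12-\frac1{m+1}}\,m^{\frac1{m+1}}\le2\delta n. \tag{2}
$$

**Definition 9 (States and completions).** A *state* consists of:

- a rooted tree $C$ of maximum degree at most $3m$ on a set of *committed* vertices;
- an *attachment vertex* $s\in C$;
- a set $A$ of arcs between distinct vertices of the *pool* $P=V\setminus C$;
- a set $Z\subseteq P$ of *pinned* vertices.

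A *completion* is obtained by choosing a rooted forest on $P$ and making its roots children of $s$. It must satisfy $u\not\preceq v$ for every $(u,v)\in A$, and $Z$ must lie in a single tree of the forest.

In-degrees and out-degrees refer to $A$. When a vertex is committed, its arcs are dropped from $A$.

A state is *clean* if $s$ has no child in $C$, $Z$ is empty, and all in-degrees are at most $k$. A state is *sparse* if $|C|\le n/3$, $|A|\le\delta nk$, at most $\delta n$ vertices lie in $Z$ or have an arc into $Z$, and
$$
\Bigl(\sum_{v\in P}\operatorname{in}(v)^{m+1}\Bigr)^{1/(m+1)}\le\frac n{100}. \tag{3}
$$
By (2), a clean state with $|C|\le n/3$ and $|A|\le\delta nk$ is sparse.

A *cherry* is a root with two children. A *switch* consists of $2m$ disjoint cherries in the pool such that:

- no root has an arc to one of its children;
- every pool vertex receives arcs from at most $m$ of the $6m$ switch vertices.

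A switch leaf is *open* to $v$ if neither it nor its parent has an arc to $v$. At least $m$ cherries send no arc to $v$, so every pool vertex has at least $2m$ open leaves.

**Lemma 10 (Existence of switches).** In a sparse state, every set $H$ of at least $n/4$ pool vertices of out-degree at most $k$ contains a switch.

*Proof.* Choose the $6m$ vertices one at a time, with each root before its children. Make each choice uniformly from $H$, excluding earlier choices and, for a child, the out-neighbors of its parent. There are always at least $n/4-6m-k\ge n/5$ options.

Conditional on the earlier choices, the next vertex has an arc to $v$ with probability at most $5\operatorname{in}(v)/n$. The probability that at least $m+1$ chosen vertices have arcs to $v$ is therefore at most
$$
\binom{6m}{m+1}\Bigl(\frac{5\operatorname{in}(v)}n\Bigr)^{m+1}
\le\Bigl(\frac{30e\operatorname{in}(v)}n\Bigr)^{m+1}.
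$$
By (3), the sum over $v$ is at most $(30e/100)^{m+1}<1$. ∎

We will grow a forest of switches below $s$, holding $P$ and $A$ fixed until the construction ends. Its vertices are called *helpers*. To *expand* a vertex $a$, which is initially $s$ and afterwards a helper leaf, choose a switch of eligible vertices and make its $2m$ roots children of $a$. A pool vertex is *eligible* if:

- it is not already a helper;
- its out-degree is at most $k$;
- it is not in $Z$ and has no arc into $Z$;
- it receives no arc from a helper that is an ancestor of $a$, including $a$ itself.

These rules ensure that no helper has an arc to a helper below it.

A *class at $a$* is a subset of $P$ that receives no arc from a helper ancestor of $a$. Its members can safely be placed below $a$. A class may contain vertices that become helpers. We keep those in the class for counting, and omit them when placing its members.

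Fix a linear order on $P$. Given nonnegative weights $\omega(u,v)$, the *burden* of $v$ in its class is the sum of $\omega(u,v)$ over the earlier members $u$ of that class.

**Lemma 11 (Expansion).** Suppose that the state is sparse, there are at most $n/4$ helpers, and $a$ has at most $2+2\log(n/m)$ helper ancestors. Then $a$ can be expanded, even if one additional vertex is declared ineligible. Any class at $a$ can then be partitioned into classes at the new leaves so that every burden shrinks by a factor of at least $2m$.

*Proof.* At most $\delta n$ vertices have out-degree above $k$, and the condition involving $Z$ excludes at most $\delta n$. The helper ancestors exclude at most
$$
k\bigl(2+2\log(n/m)\bigr)\le4\delta n
$$
vertices, by (1) and the inequality $2+2\log t\le4\sqrt t$ for $t\ge1$. So at least $n-n/3-n/4-6\delta n-1\ge n/4$ vertices are eligible, and Lemma 10 applies.

Distribute the class in the fixed order, sending each $v$ to an open leaf where its burden is least. Its possible burdens at the different leaves sum to its old burden, and at least $2m$ leaves are open. Later assignments do not change its burden. ∎

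**Lemma 12 (Two completions).** A clean state with $|C|\le n/4$ and $|A|\le\delta nk$ has two completions with different edge sets. Both have maximum degree at most $3m$ and extend at most $2\log n+n/k+1$ levels below $s$.

*Proof.* Start with the class $P$ at $s$, and use the weights
$$
\omega(u,v)=\mathbf 1[(u,v)\in A]+k/n.
$$
Every burden is less than $2k$. Let $j\ge1$ be the largest integer with $(2m)^j\le2k$. Perform $j$ rounds of expansion, first at $s$ and then at every current helper leaf, dividing the classes as in Lemma 11.

Since $2^jm\le(2m)^j\le2k$, the number of helpers required is
$$
6m\sum_{i<j}(4m)^i\le2(4m)^j\le 8k^2/m\le8\delta^2n.
$$
Their depth below $s$ is at most $2j\le2\log(n/m)$. Thus Lemma 11 applies throughout.

All burdens are now less than $2m$. Use the same greedy rule to divide each class into $2m$ groups, with every group available to every vertex. Each burden becomes less than $1$. So a vertex has no earlier in-neighbor in its group, and it has fewer than $n/k$ earlier group members.

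Omit the helpers, and hang each group as a path below its leaf, with earlier vertices above later ones. No arc goes from an ancestor to a descendant, so this is a completion. It satisfies the degree and depth bounds.

The children of $s$ are the roots of the first switch. Repeat the construction with one of these roots declared ineligible. In the second completion, that vertex is not adjacent to $s$. ∎

The next lemma lets the adversary return to a clean state after a batch of queries.

**Lemma 13 (Restoring a clean state).** Start from a clean state with $|C|\le n/4$. Add at most $\delta mn$ arcs and, only if $m=1$, some pins. Suppose that afterwards $|A|\le\delta nk$, and that at most $\delta n$ vertices lie in $Z$ or have an arc into $Z$. Let $t$ be the number of vertices whose in-degree now exceeds $k$.

By committing at most $21k+7t$ vertices, including these $t$, one can reach a clean state whose completions are all completions of the current state. The attachment vertex moves down two levels. All newly committed vertices lie at most $3+2\log n$ levels below its old position.

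*Proof.* **Step 1: reach a sparse state.** Commit every vertex that received more than $\delta n$ new arcs as a leaf child of $s$. This respects all its arcs. There are at most $m-1$ such vertices, so there are none when pins are allowed.

For a remaining vertex $v$, let $y_v$ count its new incoming arcs. Then $y_v\le\delta n$ and $\sum_vy_v\le\delta mn$, so
$$
\|y\|_{m+1}\le\delta n\,m^{1/(m+1)}\le2\delta n.
$$
Since $\operatorname{in}(v)\le k+y_v$, inequality (2) bounds the left side of (3) by $4\delta n$. The state is therefore sparse.

**Step 2: choose the next attachment vertex.** Expand $s$, and choose a leaf $s'$ of the new switch. Let $p$ be its parent. Let $W$ consist of the out-neighbors of $p$ and $s'$, together with all pool vertices of in-degree above $k$. Then $|W|\le2k+t$, and $t\le\delta n$.

Assign each member of $W$ to an open leaf other than $s'$. This is possible because at least two leaves are open. Assign the pinned members of $W$ to the sibling of $s'$, which is open because no helper has an arc into $Z$.

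**Step 3: place $W$.** Use the weights $\omega=1$, and expand every leaf whose class has more than $2m$ members. By Lemma 11, a class of size $w$ is divided into classes of size at most $\lceil w/(2m)\rceil\le\lceil w/2\rceil$. There are therefore at most $\log(n/m)$ rounds.

We claim that, at every stage, a class of size $w>2m$ has caused at most $w/m-1$ expansions, counting those of its subclasses. Use induction on $w$, and consider its immediate subclasses of size above $2m$.

- If there are none, the count is at most $1\le w/m-1$.
- If there are at least two, the count is at most $1+w/m-2$.
- If there is exactly one, of size $w_1$, then $w-w_1\ge w_1-1\ge2m$. The count is at most $w_1/m\le w/m-1$.

Thus there are never more than $6m+6|W|\le n/4$ helpers, and Lemma 11 applies throughout. When the expansions end, attach the non-helper members of each class as leaf children of its helper leaf.

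**Step 4: check the new state.** Commit all helpers and all of $W$. Make $s'$ the attachment vertex and clear the pins. The new state is clean. Vertex $s$ has at most $3m-1$ children, and each newly committed vertex has at most $2m$. The number of newly committed vertices is at most $7m+7|W|\le21k+7t$. The depth bounds follow from the number of rounds.

Consider any completion of the new state. Old arcs between committed vertices are respected by construction, and arcs within the new pool are retained. A vertex of the new pool is never an ancestor of a committed vertex. Finally, the only newly committed ancestors of the new pool are $p$ and $s'$, and all their out-neighbors have been committed. So every old arc is respected.

No pinned vertex became a helper. Each one remains in the pool or lies below the sibling of $s'$. All of them therefore lie below $p$, in a single branch of $s$. ∎

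## 6 Matching Lower Bounds

**Theorem 14 (Adversary bounds).** For $3\le d\le n-1$,
$$
D_{\rm path}(n,d)=\Omega(\sqrt d\,n^{3/2}),
\qquad
D_{\rm sep}(n,d)=\Omega(n^{4/3}).
$$
For $d=3$, the path-query bound holds even for trees of height $O(\sqrt n)$ with a known root.

*Proof.* We may assume that $n$ is large. We may also assume that the vertices in a query are distinct, since otherwise its answer is known. The adversary starts with one committed vertex $s$ and no arcs or pins. It maintains the invariant that every completion agrees with every answer given.

*Answering a path query $(u,v)$.* If either vertex is committed, all ways of hanging the pool below $s$ give the same answer, and the adversary returns it. If both are in the pool, it answers no and adds the arc $(u,v)$.

*Answering a separator query $(x,y,z)$.* There are three cases.

1. If $y$ is in the pool, answer $0$ and add an arc from $y$ to each of $x,z$ that is in the pool. In every completion, $y$ is an ancestor of neither endpoint, so it is not on their path.
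2. If $y=s$ and both endpoints are in the pool, answer $0$ and pin both endpoints. In every completion, they lie in the same branch of $s$.
3. Otherwise, replace each endpoint in the pool by $s$ and answer according to $C$. This answer is correct for every completion.

Divide the queries into at most $R$ phases of $L$ queries, and apply Lemma 13 after each phase. If the learner stops during a phase, end that phase early. The parameters are given below, where $B$ bounds the number of arcs added in a phase.

| | $m$ | $k$ | $L$ | $B$ | $R$ |
|---|---|---|---|---|---|
| Path | $\min\{\lfloor d/3\rfloor,\lfloor\delta^2n\rfloor\}$ | $\lfloor\delta\sqrt{mn}\rfloor$ | $\lfloor\delta mn\rfloor$ | $L$ | $\lfloor k/m\rfloor$ |
| Separator | $1$ | $\lfloor n^{1/3}\rfloor$ | $\lfloor\delta n/(6k)\rfloor$ | $2L$ | $\lfloor\delta k^2\rfloor$ |

Both rows satisfy (1) and $3m\le d$. They also satisfy
$$
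B\le\delta mn,\qquad RB\le\delta nk,\qquad Rk\le\delta n,\qquad RL=\Omega(nk).
$$

We check the hypotheses of Lemma 13. The first two inequalities give the required bounds on arcs. The path adversary creates no pins. A separator phase creates at most $2L$ pins and starts with in-degrees at most $k$. Hence the number of vertices in $Z$ or with an arc into $Z$ is at most
$$
2L+2Lk+2L\le6Lk\le\delta n.
$$

It remains to bound $|C|$. Each vertex counted by $t$ in Lemma 13 has received more than $k$ arcs and is then committed. The values of $t$ over all phases therefore sum to at most $RB/k\le\delta n$. By induction over the phases,
$$
|C|\le1+21Rk+7\delta n\le29\delta n<n/4.
$$

Thus every phase can be completed. If the learner makes at most $RL$ queries, Lemma 12 gives two trees with different edge sets that agree with all its answers. Both have maximum degree at most $d$, and the learner fails on one of them. The bounds follow because $k=\Theta(\sqrt{dn})$ in the path model and $k=\Theta(n^{1/3})$ in the separator model.

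By Lemmas 12 and 13, these trees have height $O(R+\log n+n/k)$. In the path model with $d=3$, this is $O(\sqrt n)$. ∎

The remaining separator bound is due to Jagadish and Sen [13]. We include a short proof by the teaching-set method [12]: the answers must exclude every small modification of the target. Each modification below adds one comparison to an ancestor order. For general posets, excluding such extensions is the blocker condition of Ansari, Dutta and Das [5].

**Proposition 15 (Degree bound).** $D_{\rm sep}(n,d)=\Omega(dn)$.

*Proof.* Theorem 14 covers $d=3$, so let $d\ge4$. Take a path of $g=\lfloor n/(d-1)\rfloor$ vertices and attach $d-2$ leaves to each. Use any remaining vertices to extend the path.

For attached leaves $u,v$ with common neighbor $p$, consider replacing the edge $pv$ by $uv$. The path from $v$ to $u$ loses $p$, and every other nontrivial path from $v$ gains $u$. All remaining paths are unchanged. So a query that distinguishes the two trees must mention both $u$ and $v$. There are $g\binom{d-2}2=\Omega(dn)$ such pairs, and a query mentions at most three pairs. ∎

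**Corollary 16 (Deterministic query complexity).** Uniformly for $3\le d\le n-1$,
$$
D_{\rm path}(n,d)=\Theta(\sqrt d\,n^{3/2}),
\qquad
D_{\rm sep}(n,d)=\Theta(n^{4/3}+dn).
$$

*Proof.* Combine Theorems 5, 8 and 14 with Proposition 15. ∎

**Corollary 17 (Bounded height).** Fix $d\ge3$, and let $h\ge4\log n$. The deterministic path-query complexity of trees with maximum degree at most $d$ and height at most $h$ is $\Theta(n\min\{h,\sqrt n\})$, with constants depending only on $d$.

*Proof.* Once $T_c$ is known, the branches of $c$ cost $O(d|T_c|)$ queries, as in Theorem 5. Working down from the root gives the $O(nh)$ bound of [1]. Theorem 5 gives the other upper bound.

For the lower bound, let $K$ be a constant such that the degree-three trees of Theorem 14 on $t$ vertices have height at most $K\sqrt t$. Put
$$
t=\min\{\lfloor n/4\rfloor,\lfloor(h/2K)^2\rfloor\},\qquad g=\lfloor n/(4t)\rfloor.
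$$
Set aside $g$ blocks of $t$ vertices. Arrange the other vertices in a known complete binary tree, whose last level may be partial. Attach the root of each block to a different leaf. The total height will be at most $\log n+1+h/2\le h$.

Run a separate adversary in each block, fixing a completion once its query budget is spent. A query not contained in one block has an answer that does not depend on the block trees. The learner must therefore make $\Omega(t^{3/2})$ queries inside every block. The total is $\Omega(n\sqrt t)=\Omega(n\min\{h,\sqrt n\})$. ∎

## 7 Implications, Scope, and Limitations

**Where the two exponents come from.** Spending $k$ queries per vertex skips all but $O(n/k)$ heavy vertices. Passing each remaining one costs $O(dn)$ path queries, or an amortized $O(n/k)$ separator queries. The resulting costs are $nk+dn^2/k$ and $nk+n^2/k^2$. The adversary mirrors this accounting. It gives up $O(k)$ vertices per phase on average, and a phase lasts $\Theta(dn)$ or $\Theta(n/k)$ queries, respectively.

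**Teaching, randomization and determinism.** Among rooted trees, every target is determined by $O(dn)$ path answers: the positive answers on its edges and the negative answers on ordered sibling pairs. Indeed, any additional ancestor relation would give two siblings a common descendant and make them comparable. For fixed degree, a teacher therefore needs $O(n)$ labels and a randomized learner needs $O(n\log n)$ queries [2], while a deterministic learner needs $\Theta(n^{3/2})$. Neither the teaching dimension nor the logarithm of the number of trees detects this cost.

**Conditional independence tests.** Consider a Gaussian tree model whose edge correlations have absolute values in $(0,1)$. Correlations multiply along paths. For distinct $x,y,z$, it follows that $\rho_{xz}=\rho_{xy}\rho_{yz}$ exactly when $y$ lies between $x$ and $z$. A test of $X_x\perp X_z\mid X_y$ is thus a separator query. Deterministic structure learning from the yes/no outcomes of these tests has complexity $\Theta(n^{4/3}+dn)$.

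**Scope of the results.** The bounds count noiseless queries, and we have not optimized their constants. They do not cover oracles that return distances or numerical correlations. We also make no claim of optimal running time, although both learners can run in polynomial time. Only the lists of Lemma 3 need an efficient construction, and that lemma is trivial for $k\le64$. For larger $k$, Cohen [10] constructs in deterministic polynomial time a $k$-regular bipartite multigraph on $n+n$ vertices with second singular value at most $2\sqrt{k-1}$. Use its neighborhoods as the lists. For any $X$, the squared errors of their density estimates sum to at most $(4/k)(n/4)=n/k$, so at most $64n/k$ errors reach $1/8$.

## 8 Conclusion

Deterministically learning a tree of maximum degree $d$ takes $\Theta(\sqrt d\,n^{3/2})$ path queries or $\Theta(n^{4/3}+dn)$ separator queries. The upper bounds combine fixed sampling lists with a short descent along the heavy path. The lower bounds come from one construction that builds a bounded-degree tree around a sparse set of negative answers. In both models, the nearly linear randomized learners for bounded degree cannot be derandomized without a polynomial loss.
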